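# A Short Proof of the Convergence of Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Tadić (2001) for temporal-difference learning with linear function approximation is given a short proof under its original assumptions. The state-space may be uncountable, the features and costs may be unbounded, and no mixing rate is required. A single quadratic form is telescoped along the sample path. This shows that, up to a negligible term, the squared parameter error is at most a fixed fraction of its own running average. Boundedness and convergence follow at once from that inequality. The bound on the asymptotic approximation error is proved as well.

**Keywords:** temporal-difference learning, linear stochastic approximation, almost sure convergence, law of large numbers, perturbed Lyapunov functions

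## 1. Introduction

This paper is concerned with the almost sure convergence of temporal-difference learning (Sutton, 1988), which estimates the discounted cost-to-go function of a Markov chain from one trajectory. For linear approximators, convergence and an error bound were obtained by Tsitsiklis and Van Roy (1997) under moment and mixing conditions. Tadić (2001) showed that laws of large numbers for certain second-order statistics of the chain are enough. His theorem applies to positive Harris chains on uncountable state-spaces, however slowly they mix.

The difficulty is that the noise multiplies the iterates, which are not known in advance to be bounded, and that only the averages of the noise are under control. The usual remedy is to cut time into windows and compare the algorithm with its mean dynamics on each window. One such comparison gives boundedness and a second gives convergence.

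No such comparison is made here. Instead, a one-step matrix identity shows that the squared parameter error $v_n$ satisfies

$$v_n\le \frac{\rho}{n}\sum_{k=0}^{n-1}v_k+r_n\Big(1+\max_{0\le k\le n}v_k\Big),\qquad 0\le\rho<1,\quad r_n\to0. \tag{1}$$

Every non-negative sequence with this property tends to zero. The proof invokes no result from the theory of stochastic approximation.

Section 2 states the algorithm and the assumptions and relates the method to earlier work. Section 3 contains the two theorems and their complete proofs. Section 4 gives an example of admissible stepsizes which are covered by the present argument, but for which the original one needs a repair.

## 2. Algorithm and assumptions

Let $\{X_n\}_{n\ge0}$ be a homogeneous Markov chain in $R^{d'}$ with transition kernel $P$, and write $(Pf)(x)=\int f(x')P(x,dx')$. Let $\phi:R^{d'}\to R^d$ and $g:R^{d'}\times R^{d'}\to R$ be Borel-measurable. Fix $\alpha\in(0,1)$ and $\lambda\in[0,1]$, and put $\beta=\alpha\lambda$. Given positive stepsizes $\gamma_n$ and an arbitrary random vector $\theta_0$, the algorithm is, for $n\ge0$,

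$$\theta_{n+1}=\theta_n+\gamma_{n+1}\delta_{n+1}\varepsilon_{n+1}, \tag{2}$$

$$\delta_{n+1}=g(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n), \tag{3}$$

$$\varepsilon_{n+1}=\sum_{i=0}^n\beta^{n-i}\phi(X_i). \tag{4}$$

Its purpose is to approximate

$$f_*(x)=E\Big(\sum_{n=0}^\infty\alpha^ng(X_n,X_{n+1})\,\Big|\,X_0=x\Big)$$

by a function of the form $f_\theta=\theta^T\phi$.

Below, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I$ is an identity matrix or operator, and $\tilde g(x)=\int g(x,x')P(x,dx')$. The assumptions are those of Tadić (2001).

**A1.** $n\gamma_n\to c$ for some $c\in(0,\infty)$.

**A2.** The chain has a unique invariant probability measure $\mu$.

**A3.** There is a Borel-measurable $\psi\ge0$ such that $\int\psi^2d\mu<\infty$ and, for every $x$,

$$\|\phi(x)\|\le\psi(x),\qquad \int g^2(x,x')P(x,dx')\le\psi^2(x),\qquad \sum_{n=0}^\infty\alpha^n(P^n\psi^2)(x)<\infty .$$

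**A4.** With probability one (w.p.1), the averages $n^{-1}\sum_{i=0}^{n-1}g^2(X_i,X_{i+1})$ are bounded and, for every $j\ge0$,

$$\frac1n\sum_{i=0}^{n-1}\phi(X_i)g(X_{i+j},X_{i+j+1})\to h_j:=\int\phi\,(P^j\tilde g)\,d\mu, \tag{5}$$

$$\frac1n\sum_{i=0}^{n-1}\phi(X_i)\phi^T(X_{i+j})\to G_j:=\int\phi\,(P^j\phi^T)\,d\mu. \tag{6}$$

**A5.** $G_0$ is positive definite.

*Remark.* Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The Jensen inequality and the invariance of $\mu$ give $\|Pf\|_\mu\le\|f\|_\mu$. By A3, $\tilde g$ and the components of $\phi$ belong to $L^2(\mu)$. Hence $G_j$ and $h_j$ are well-defined and bounded in $j$. Since $|g|\le1+g^2$,

$$E(|g(X_n,X_{n+1})|\mid X_0=x)\le1+(P^n\psi^2)(x).$$

Thus, by A3, $f_*$ is finite everywhere and equals $\sum_{n\ge0}\alpha^nP^n\tilde g$. This series also converges in $L^2(\mu)$, so $f_*\in L^2(\mu)$ and

$$(I-\alpha P)f_*=\tilde g. \tag{7}$$

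The principle that a linear recursion converges when its coefficients obey a law of large numbers is not new. Versions of it are due to Györfi (1980), Walk and Zsidó (1989) and Kouritzin (1996). The closest is that of Walk and Zsidó, which allows non-symmetric operators on a Banach space with the stepsize $1/n$. These three papers are credited here for their statements. The comparison of methods concerns the following three proofs.

- Tadić (2001) expands products of the random matrices over short windows. He obtains boundedness from a contraction across windows, and convergence from a separate level-crossing argument (his Lemmas 3–5, Lemma 7 and Theorem 1).
- Kouritzin and Sadeghi (2015) treat symmetric positive semidefinite coefficients and stepsizes $n^{-\chi}$, $\chi<1$. They first analyze a simplified recursion and then transfer stability to blocks of the random matrices.
- Liu, Chen and Zhang (2025) treat nonlinear recursions under a law of large numbers. They use rescaled iterates, the Arzelà–Ascoli and Moore–Osgood theorems, and limiting differential equations.

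In the present paper, the corresponding work is done by the identity (13) and the few lines that follow it. Windows, long matrix products, Gronwall-type estimates and compactness arguments are all avoided.

Two of the ingredients are familiar. Correcting a Lyapunov function by sums of the noise is the idea of the perturbed Lyapunov function method (see Kushner & Yin, 2003). Averaged noise plays a related role in Wang, Chong and Kulkarni (1997) and Chandak (2026). Bounding a running maximum and then taking an upper limit is also standard (see e.g., Karandikar & Rao, 2024, Theorem 5). The contribution of this paper is the particular quadratic form in Lemma 3 and the resulting reduction of the theorem to (1).

## 3. Convergence analysis

Almost sure convergence is established in Theorem 1, and the approximation error is bounded in Theorem 2. Lemmas 1 and 2 identify the averaged coefficients of the algorithm. Lemma 3 is the main step.

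The following notation is used:

$$A=\sum_{j=0}^\infty\beta^j(\alpha G_{j+1}-G_j)=-G_0+\alpha(1-\lambda)\sum_{j=0}^\infty\beta^jG_{j+1},$$

$$b=\sum_{j=0}^\infty\beta^jh_j,\qquad q=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}\in[0,1).$$

For $n\ge0$, define a vector in $R^{d+1}$ and a $d\times(d+1)$ matrix by

$$u_n=\begin{bmatrix}\alpha\phi(X_{n+1})-\phi(X_n)\\ g(X_n,X_{n+1})\end{bmatrix},\qquad D_{n+1}=\varepsilon_{n+1}u_n^T .$$

Write $D_n=[A_n\ \ b_n]$, where $b_n$ is the last column. Then (2)–(4) read

$$\theta_n=\theta_{n-1}+\gamma_n(A_n\theta_{n-1}+b_n),\qquad n\ge1. \tag{8}$$

On $L^2(\mu)$, define the operators $W=\sum_{j\ge0}\beta^jP^j=(I-\beta P)^{-1}$ and $S=\alpha(1-\lambda)WP$. They satisfy

$$W(I-\alpha P)=I-S,\qquad \|Sf\|_\mu\le q\|f\|_\mu. \tag{9}$$

The first lemma shows that $A$, which need not be symmetric, is negative definite. The argument is that of Tsitsiklis and Van Roy (1997).

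**Lemma 1.** *Under A2, A3 and A5, there is $\kappa>0$ such that, for all $\theta\in R^d$,*

$$A\theta+b=\int\phi\,(I-S)(f_*-f_\theta)\,d\mu,\qquad \theta^TA\theta\le-\kappa\|\theta\|^2. \tag{10}$$

*In particular, $\theta_*=-A^{-1}b$ is well-defined.*

**Proof:** By (7) and (9),

$$A\theta=\int\phi\,W(\alpha P-I)f_\theta\,d\mu=-\int\phi\,(I-S)f_\theta\,d\mu,$$

$$b=\int\phi\,W\tilde g\,d\mu=\int\phi\,(I-S)f_*\,d\mu .$$

Adding these gives the identity in (10). The first of them also gives

$$\theta^TA\theta=-\|f_\theta\|_\mu^2+\int f_\theta\,Sf_\theta\,d\mu\le-(1-q)\|f_\theta\|_\mu^2=-(1-q)\theta^TG_0\theta,$$

and A5 supplies $\kappa$. □

The second lemma passes from A4 to the coefficients of (8). Its proof uses the rearrangement in Tadić (2001, Lemma 8), followed by dominated convergence.

**Lemma 2.** *Under A2–A4, w.p.1,*

$$\frac1n\sum_{k=1}^nD_k\to[A\ \ b],\qquad \sup_{n\ge1}\frac1n\sum_{k=1}^n\|D_k\|<\infty .$$

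**Proof:** Fix a sample path on which A4 holds. Taking the trace in (6) with $j=0$ shows that the averages of $\|\phi(X_i)\|^2$ are bounded. By A4, so are the averages of $\|u_i\|^2$. Let $K$ bound both. Grouping terms by the lag $j$ gives

$$\frac1n\sum_{k=1}^nD_k=\sum_{j=0}^\infty\beta^j\Big(\frac1n\sum_{i=0}^{n-1-j}\phi(X_i)u_{i+j}^T\Big), \tag{11}$$

where empty sums are zero. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_{i=0}^{n-1-j}\|\phi(X_i)\|\,\|u_{i+j}\|\le K,\qquad n\ge1,\ j\ge0 .$$

For each $j$, the bracket in (11) tends to $[\alpha G_{j+1}-G_j\ \ \ h_j]$ by (5) and (6). Dominated convergence in $j$ proves the first assertion. The same grouping applied to the norms gives $n^{-1}\sum_{k=1}^n\|D_k\|\le K/(1-\beta)$. □

The third lemma is deterministic and needs no stability hypothesis. It expresses the squared norm of a solution of a linear recursion as an average over its past.

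**Lemma 3.** *Assume A1. Let $C_1,C_2,\dots$ be square matrices such that*

$$\frac1n\sum_{k=1}^nC_k\to C,\qquad L:=\sup_{n\ge1}\frac1n\sum_{k=1}^n\|C_k\|<\infty .$$

*Let $z_n=(I+\gamma_nC_n)z_{n-1}$ for $n\ge1$, and put $H=I+c(C+C^T)$. Then there are numbers $r_n\to0$ such that*

$$\Big|\,\|z_n\|^2-\frac1n\sum_{k=0}^{n-1}z_k^THz_k\Big|\le r_n\max_{0\le k\le n}\|z_k\|^2,\qquad n\ge1. \tag{12}$$

**Proof:** Put $F_n=I+\gamma_nC_n$ and

$$Q_n=nH-c\sum_{k=1}^n(C_k+C_k^T),\qquad Q_0=0 .$$

Since the averages of $C_k$ converge to $C$, one has $C_n/n\to0$ and $Q_n/n\to I$. By A1, therefore, $F_n\to I$ and $\gamma_nQ_n\to cI$. Adding the identities

$$F_n^TQ_nF_n-Q_n=\gamma_nC_n^TQ_nF_n+\gamma_nQ_nC_n,\qquad Q_n-Q_{n-1}=H-cC_n^T-cC_n$$

gives

$$F_n^TQ_nF_n-Q_{n-1}=H+E_n,\qquad E_n=C_n^T(\gamma_nQ_nF_n-cI)+(\gamma_nQ_n-cI)C_n. \tag{13}$$

Both brackets tend to zero, so $\|E_n\|\le\eta_n\|C_n\|$ with $\eta_n\to0$. Hence $n^{-1}\sum_{k=1}^n\|E_k\|\to0$, because its upper limit is at most $L\sup_{k>N}\eta_k$ for every $N$.

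Since $z_k=F_kz_{k-1}$, it follows from (13) that

$$z_n^TQ_nz_n=\sum_{k=1}^n\big(z_k^TQ_kz_k-z_{k-1}^TQ_{k-1}z_{k-1}\big)=\sum_{k=1}^nz_{k-1}^T(H+E_k)z_{k-1}.$$

Dividing by $n$ yields (12) with $r_n=\|Q_n/n-I\|+n^{-1}\sum_{k=1}^n\|E_k\|$. □

The next theorem is Theorem 1 of Tadić (2001). Its hypothesis is printed there as "A1–A2", which is a misprint: the proof given there rests on lemmas that assume A1–A5.

**Theorem 1.** *Under A1–A5, $\theta_n\to\theta_*$ w.p.1.*

**Proof:** Fix a sample path on which the conclusions of Lemma 2 hold, and put

$$z_n=\begin{bmatrix}\theta_n-\theta_*\\1\end{bmatrix},\qquad C_n=\begin{bmatrix}A_n&A_n\theta_*+b_n\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}A&0\\0&0\end{bmatrix}.$$

By (8), $z_n=(I+\gamma_nC_n)z_{n-1}$. The hypotheses of Lemma 3 follow from Lemma 2, since $A\theta_*+b=0$ and $\|C_n\|\le(2+\|\theta_*\|)\|D_n\|$.

Let $v_n=\|\theta_n-\theta_*\|^2$ and $\rho=\max\{0,1-2c\kappa\}<1$. Then $\|z_n\|^2=1+v_n$ and, by Lemma 1,

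$$z_k^THz_k=1+v_k+2c(\theta_k-\theta_*)^TA(\theta_k-\theta_*)\le1+\rho v_k .$$

Substituting these in (12) and cancelling the constant $1$ gives (1):

$$v_n\le\frac\rho n\sum_{k=0}^{n-1}v_k+r_n\Big(1+\max_{0\le k\le n}v_k\Big).$$

If $\{v_n\}$ were unbounded, then $v_n=\max_{k\le n}v_k\ge1$ for infinitely many $n$. For those $n$, (1) gives $1\le\rho+2r_n$, which contradicts $r_n\to0$. So $\{v_n\}$ is bounded. Taking upper limits in (1) now gives $\limsup v_n\le\rho\limsup v_n<\infty$, whence $v_n\to0$. □

The last theorem contains Theorem 2 of Tadić (2001), whose constant is $(1-\alpha\lambda)^2/(1-\alpha)^2$. The projection argument, including the use of the Pythagorean theorem to improve the constant, is due to Tsitsiklis and Van Roy (1997, 1999).

**Theorem 2.** *Under A2, A3 and A5,*

$$\|f_{\theta_*}-f_*\|_\mu^2\le\frac1{1-q^2}\inf_{\theta\in R^d}\|f_\theta-f_*\|_\mu^2\le\Big(\frac{1-\alpha\lambda}{1-\alpha}\Big)^2\inf_{\theta\in R^d}\|f_\theta-f_*\|_\mu^2 .$$

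**Proof:** Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\{f_\theta:\theta\in R^d\}$, and let $e=f_*-f_{\theta_*}$. The identity in (10) at $\theta=\theta_*$ says that $\Pi e=\Pi Se$. Moreover, $e-\Pi e=f_*-\Pi f_*$. Therefore, by (9),

$$\|e\|_\mu^2=\|f_*-\Pi f_*\|_\mu^2+\|\Pi Se\|_\mu^2\le\inf_\theta\|f_\theta-f_*\|_\mu^2+q^2\|e\|_\mu^2 .$$

This is the first inequality. The second holds because $1-q^2\ge(1-q)^2$ and $1-q=(1-\alpha)/(1-\alpha\lambda)$. □

## 4. Example

Assumption A1 admits rather irregular stepsizes. For instance,

$$\gamma_n=\frac{2+(-1)^nn^{-1/4}}{n}$$

satisfies A1 with $c=2$, so Theorem 1 applies. This sequence is not monotone, and $n|\gamma_n/\gamma_{n+1}-1|\sim n^{3/4}$. It therefore violates the stepsize assumption of Liu, Chen and Zhang (2025). It also violates inequality (73) of Tadić (2001), which is stated there as a consequence of A1.

To see the effect, let $x_n=(-1)^nn^{1/4}$. The averages of $x_n$ tend to zero, while

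$$\sum_{n\ge1}\gamma_n\big(x_n-\tfrac12\big)=\sum_{n\ge1}(-1)^n\big(2n^{-3/4}-\tfrac12n^{-5/4}\big) \tag{14}$$

converges. Consider windows that move to infinity and on which the sum of $\gamma_n$ tends to $t>0$. By (14), the sum of $\gamma_nx_n$ over them tends to $t/2$, whereas Lemma 7 of Tadić (2001) asserts the limit $0$. That lemma becomes correct if the averages of $|x_n|$ are also assumed bounded, because $\gamma_n$ can then be replaced by $c/n$ with a vanishing error. By Lemma 2, the coefficients of the algorithm have this property, so this step of the original proof can be repaired.

No such additional step is needed in Section 3. There, the stepsizes enter only through the limits $\gamma_nC_n\to0$ and $\gamma_nQ_n\to cI$.

## 5. Conclusion

The convergence theorem and the error bound of Tadić (2001) have been proved under their original assumptions. Once the averaged coefficients are identified, the convergence proof consists of telescoping $z_n^TQ_nz_n$. The fluctuations of the coefficients, the second-order term of the recursion and the irregularity of the stepsizes are all absorbed in the single remainder $E_n$ of (13). The resulting inequality (1) gives both the boundedness of the iterates and their convergence.
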